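# THE TIME HORIZON OF DIFFUSIONS ON IMPLICIT MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusions learned from a point cloud are meant to predict slow events, such as first passages and transitions between metastable states. Consistency on a fixed time interval says little about these events. We determine for how long a learned diffusion can be trusted. Consider Langevin dynamics on an unknown $d$-dimensional manifold of unit volume, whose shape and log-density vary on a length scale $r$. We prove that an explicit ambient diffusion, built from $N$ equilibrium samples, reproduces passage times, successive transitions and multi-time laws up to time $r^2/u$, up to logarithmic factors. Here $u$ is the mass of the undersampled region, and it can be bounded from the data. The guarantee needs no spectral gap or density lower bound and is independent of the ambient dimension. In the worst case, horizon $T$ costs $T/r^{d+2}$ samples. For $d\ge2$ we show that this is optimal among all algorithms, up to logarithmic factors, even for estimating a single time correlation on a known flat torus.

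## 1 INTRODUCTION

Independent equilibrium samples are often easier to obtain than long trajectories. When the dynamics are of overdamped Langevin type with known diffusivity, the equilibrium law determines them. One can then hope to recover kinetics from static data [22; 15].

Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai [14] pursue this idea for data on an unknown manifold. Their Implicit Manifold-valued Diffusions (IMDs) are ambient stochastic differential equations with coefficients estimated from the sample. They motivate path-level consistency by residence times, transition pathways and temporal correlations. Their convergence statement fixes the time horizon and the density, and lets $N\to\infty$. The motivating quantities, however, involve long horizons and are governed by the regions with the fewest samples. This leaves a basic question:

> *For how long do $N$ equilibrium samples determine the dynamics, and does an IMD reach this limit?*

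Suppose the manifold has unit volume and features of size $r$. About $r^{-d}$ samples are needed to see these features. A bottleneck of width $r$ that is crossed once in time $T$ has mass about $r^2/T$, so about $T/r^2$ samples are needed to see it. One might expect the cost of learning the dynamics to be the sum of these two numbers. We show that it is their product: **one sample for each space-time cell of volume $r^d\times r^2$.** Our contributions are as follows.

- We give a deterministic condition under which an IMD follows every coarse description of the true path, at the correct times, over long horizons and without any mixing assumption (Theorem 1).
- For independent samples, we obtain a horizon inversely proportional to the undersampled mass, and we bound this mass from the data (Theorem 2, Proposition 1).
- We deduce that $T/r^{d+2}$ samples always suffice. For $d\ge2$ we prove that every algorithm needs this many, up to logarithmic factors (Corollary 1, Theorem 3).

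## 2 RELATED WORKS

**Operators from samples** Diffusion maps [6] estimate a Langevin generator from a point cloud. Known guarantees include spectral rates [10], minimax spectral estimation [4] and semigroup approximation [5], with constants that depend on a density lower bound. Divol [8] compares empirical and population graph Laplacians on metric measure spaces. Our results concern path statistics of the continuum process, uniformly over densities that may be exponentially small on barriers.

**Scores and Girsanov's theorem** Our process is the walk-jump sampler of Saremi and Hyvärinen [18] with the empirical denoiser. Score estimates such as [23], combined with Girsanov's theorem, compare it with the Langevin dynamics of the *blurred* data law and already suggest our worst-case exponent. That route charges an error per unit time in every cell, however well sampled. It also cannot reach the true dynamics, whose path law is singular to the blurred one. Theorem 1 removes both obstacles.

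**Missing mass and lower bounds** The undersampled mass is a geometric version of Good's missing mass [11]. Our lower bound uses moment matching, as in support size estimation [24]. Its distributions are a variant of Špalek's dual polynomial [20]; see also [3]. Lower bounds for estimating mixing times from a trajectory, a different data model, appear in [12].

**Tools** The proof of Theorem 1 borrows the coupling of intertwined chains [7], entropy comparison of Fokker–Planck equations [2], the entropy balance of a filter [16] and heavy-path decomposition [19].

## 3 PRELIMINARIES: LANGEVIN DYNAMICS ON A LANDSCAPE

**Notation** Constants $C,c>0$ depend only on the intrinsic dimension $d$ and may change from line to line. We write $\log_+=\max(\log,0)$.

**Landscapes** Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected $d$-dimensional submanifold without boundary, of volume $v$. Let $\mu=p\,\mathrm{vol}$ be a probability measure with smooth positive density. We call $(\mathcal M,p)$ a *landscape at resolution $r$* if
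$$\operatorname{reach}(\mathcal M)\ge r,\qquad |\nabla_{\mathcal M}\log p|\le 1/r. \tag{1}$$
The first condition says that points at distance less than $r$ from $\mathcal M$ have a unique nearest point on it. Nothing further is assumed about wells or barriers.

**Target dynamics** Let $X$ be the stationary diffusion with generator $\mathcal L=\frac12(\Delta_{\mathcal M}+\nabla_{\mathcal M}\log p\cdot\nabla_{\mathcal M})$, and let $P_t$ be its semigroup. This is the case $\alpha=\frac12$ of [14]. With $\iota$ the embedding and $\Pi_x$ the tangent projection,
$$dX_t=b(X_t)\,dt+\Pi_{X_t}\,dB_t,\qquad b=\mathcal L\iota. \tag{2}$$

## 4 A REVERSIBLE IMPLICIT DIFFUSION

Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_D)$. For a probability measure $\lambda$ on $\mathcal M$, such as a weighted point cloud, put
$$q_\lambda(y)=\int\gamma(y-x)\,\lambda(dx),\qquad m_\lambda(y)=\frac1{q_\lambda(y)}\int x\,\gamma(y-x)\,\lambda(dx).$$
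The *IMD built from $\lambda$* is $\widehat X_t=m_\lambda(Y^\lambda_t)$, where
$$dY^\lambda_t=\frac{m_\lambda(Y^\lambda_t)-Y^\lambda_t}{2\sigma^2}\,dt+dB_t,\qquad Y_0^\lambda\sim q_\lambda. \tag{3}$$
The drift equals $\frac12\nabla\log q_\lambda$ and is Lipschitz, so $Y^\lambda$ is stationary and reversible. If $\widehat{\mathcal L}$ is its generator, Itô's formula gives
$$d\widehat X_t=(\widehat{\mathcal L}m_\lambda)(Y_t^\lambda)\,dt+\widehat\Gamma(Y_t^\lambda)\,dB_t,\qquad \widehat\Gamma=\nabla m_\lambda .$$
The matrix $\widehat\Gamma$ is the kernel-weighted covariance of the data divided by $\sigma^2$. This is the centred carré du champ of the coordinates [13]. The process thus has the form (2) with estimated coefficients. It differs from the graph-based instance in [14] by using a Gaussian kernel and smoothed coordinates.

## 5 LOCAL MATCHING: A SUFFICIENT CONDITION

**Consistency over long horizons** Kinetic questions monitor a long path but record little about it. We formalize this as follows.

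**Definition 1.** Fix times $0\le t_1<\dots<t_n\le T$. A *$(T,n,H)$-itinerary* is a random sequence $A=(A_1,\dots,A_n)$ of Borel subsets of $\mathcal M$ such that:

- $A_i$ is a measurable function of $(X_t)_{t\le t_i}$, and $X_{t_i}\in A_i$;
- the whole sequence takes at most $e^H$ values.

A process $\widehat X$ *follows $A$ with accuracy $\rho$ and error $\delta$* if it can be coupled with $X$ so that
$$\mathbb P\big(\operatorname{dist}(\widehat X_{t_i},A_i)\le\rho\ \text{ for all } i\big)\ge1-\delta .$$

Our bounds depend on $n$ only through $\log n$, so the time grid can be very fine. Three examples show the scope of the definition.

- *Temporal correlations.* Let $A_i$ be the cell of a fixed finite partition that contains $X_{t_i}$. Following $A$ matches the full joint law at these times, up to $\rho$ and the cell size.
- *First passage.* Let $A_i=\mathcal M\setminus B$ before the first grid time at which $X\in B$. Let $A_i=B$ at that time and $A_i=\mathcal M$ afterwards. Then $H=\log(n+1)$. Following $A$ places the true passage time between those of $\widehat X$ to the $\rho$-enlarged and $\rho$-shrunken targets.
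- *Residence times and pathways.* Record $k$ successive passages between given sets, together with the cell in which each occurs. Then $H$ is $k$ times a logarithmic factor.

**Sufficient condition** The cloud must carry the correct relative mass in small cells, outside an exceptional set.

**Definition 2.** A probability measure $\nu$ on $\mathcal M$ is *$(\theta,\varepsilon)$-matched to $\mu$ at bandwidth $\sigma$* if there are finitely many disjoint Borel sets $Q_j\subset\mathcal M$ of diameter at most $\theta\sigma$ such that
$$|\nu(Q_j)-\mu(Q_j)|\le\theta\mu(Q_j),$$
and $\mathcal M\setminus\bigcup_jQ_j$ has mass at most $\varepsilon$ under both $\mu$ and $\nu$.

**Theorem 1.** *Let $(\mathcal M,p)$ be a landscape at resolution $r$, and let $T\ge r^2$, $0<\sigma\le r$, $\theta>0$ and $\varepsilon\ge0$. Suppose $\nu$ is $(\theta,\varepsilon)$-matched to $\mu$ at bandwidth $\sigma$. Set*
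$$K=2+H+\log_+\frac{nTv}{\sigma^{d+2}} .$$
*Then the IMD built from $\nu$ follows every $(T,n,H)$-itinerary with accuracy $40\sigma\sqrt K$ and error*
$$C\left(K\frac{\sigma^2}{r^2}+K^4\theta+K\frac{\varepsilon T}{\sigma^2}\right)^{1/2}. \tag{4}$$

Only the exceptional mass is charged per unit time. Curvature and sampling noise perturb the dynamics at every instant, yet their total effect grows only polylogarithmically in $T$.

The reason is that both processes are reversible, with nearly the same equilibrium. Their discrepancy matters only while the conditional law of $X_t$, given the itinerary so far, is relaxing. The total relaxation is controlled by the information $H$ that the itinerary supplies. The proof is in Appendices A–C.

## 6 THE HORIZON OF A SAMPLE

### 6.1 UNDERSAMPLED MASS

Let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu$. The expected number of samples in a cell of size $r$ around $x$ is of order $Nr^dp(x)$. Define the *undersampled mass*
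$$u_N(\kappa)=\mu\{x:Nr^dp(x)\le\kappa\}.$$

**Theorem 2.** *There is a constant $C_*=C_*(d)$ with the following property. Let $(\mathcal M,p)$ be a landscape at resolution $r$, let $T\ge r^2$, and choose*
$$\Lambda\ge2+H+\log_+\frac{nTv}{r^{d+2}},\qquad \sigma=\frac r{\Lambda^2},\qquad \kappa=C_*\Lambda^{8d+13}.$$
*Suppose that*
$$T\,u_N(\kappa)\le r^2/\Lambda^8. \tag{5}$$
*Then, with probability at least $1-2/\Lambda$ over the sample, the IMD built from $\mu_N$ follows every $(T,n,H)$-itinerary with accuracy $Cr/\Lambda$ and error $C/\Lambda$.*

We always have $u_N(\kappa)\le\kappa v/(Nr^d)$. Moreover, $u_N(\kappa)=0$ once $Nr^d\min p>\kappa$. This gives two regimes.

**Corollary 1.** *The conclusion of Theorem 2 holds for every landscape at resolution $r$ if*
$$N\ge C_*\Lambda^{8d+21}\,\frac{vT}{r^{d+2}}. \tag{6}$$
*It also holds if $N>C_*\Lambda^{8d+13}/(r^d\min p)$.*

For itineraries with $H$ and $\log n$ of logarithmic size, (6) asks for one sample per space-time cell, up to logarithms. Once all cells are well sampled, the required sample size grows only polylogarithmically in the horizon.

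For example, take $p\propto e^{-\beta U}$ for a fixed smooth $U$ on a fixed manifold, so that $r\asymp1/\beta$. Transitions on the time scale $e^{\beta\Delta}$ are then reproduced from $e^{\beta\Delta}\operatorname{poly}(\beta)$ samples. The saddles of $U$ may be degenerate.

### 6.2 READING THE HORIZON FROM THE DATA

Given $d$ and $r$, the mass in (5) can be bounded by counting neighbours.

**Proposition 1.** *There is a constant $C'=C'(d)$ with the following property. Let $\widehat u$ be the fraction of sample points with at most $C'\kappa$ other sample points within distance $r/2$. With probability at least $1-5e^{-\kappa/8}$,*
$$u_N(\kappa)\le\max(4\widehat u,\ \kappa/N).$$

Theorem 2 and Proposition 1 are proved in Appendix D.

## 7 A MATCHING LOWER BOUND

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, embedded isometrically in $\mathbb R^{2d}$ as a product of circles. It has volume one and reach $1/(2\pi)$.

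**Theorem 3.** *Let $d\ge2$. There are smooth functions $f_0,f_1:\mathbb T^d\to[0,1]$ and constants $c_0,r_0,T_0>0$, depending only on $d$, with the following property. Suppose that $r\le r_0$, that $T_0\le T\le\exp(r^{-1/2})$, and that*
$$N\le\frac{T}{r^{d+2}\log^{3d+7}(T/r)}. \tag{7}$$
*For every estimator $\widehat\Theta$ based on $N$ independent samples, there is a landscape $(\mathbb T^d,p)$ at resolution $r$ for which*
$$\mathbb P\Big(\big|\widehat\Theta-\mathbb E[f_0(X_0)f_1(X_T)]\big|\ge c_0\Big)\ge0.4 .$$
*The density can be chosen with $|\nabla^j\log p|\le C_{d,j}\,r^{-j}$ for every $j\ge1$.*

For the converse, apply Corollary 1 to the itinerary that records cells of diameter $r$ at times $0$ and $T$. Extend $f_0,f_1$ to bounded Lipschitz functions on the ambient space. With $T r^{-d-2}\log^C(T/r)$ samples, the IMD estimates the same correlation with error tending to zero as $r\to0$. **The sample complexity is therefore $T/r^{d+2}$, up to logarithmic factors.** Neither knowledge of the manifold nor higher smoothness at scale $r$ reduces it.

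The hard landscapes have two interleaved wells joined by about $r^{-d}$ faint channels. Either every channel is cut somewhere, or enough are intact for the wells to mix by time $T$. These cases cannot be distinguished until some channel receives many samples. The proof is in Appendix E.

## 8 CONCLUSION AND OUTLOOK

Equilibrium samples determine kinetics at least up to a time inversely proportional to the undersampled mass. In the worst case this horizon is linear in $N$, and for $d\ge2$ a simple IMD is optimal up to logarithms.

Our logarithmic powers are large and have not been optimized. The coupling depends on the itinerary, and the sample size grows polynomially with $H$. We make no claim for the hard-cutoff IMD of [14]. A natural next step is a criterion that counts only the undersampled mass lying on relevant transition pathways.

## A GAUSSIAN BLURRING OF A LANDSCAPE

In Appendices A–C we rescale space by $r$ and time by $r^2$, so that $r=1$ and $T\ge1$. We assume $\sigma\le1/2$, since otherwise (4) is trivial.

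### A.1 GEOMETRIC FACTS

We use the following consequences of reach at least one; see [9, Theorem 4.18], [17, Sections 5–6] and [1, Appendix A].

- The second fundamental form has norm at most one. Hence $|b|\le C$, and $\exp_x$ has Jacobian at most $C$ on the unit ball.
- For all $x,x'\in\mathcal M$, we have $|(I-\Pi_x)(x'-x)|\le\frac12|x-x'|^2$ and $\|\Pi_x-\Pi_{x'}\|_{\rm HS}\le C|x-x'|$.
- If $|x-x'|\le1/2$, then $d_{\mathcal M}(x,x')\le2|x-x'|$. By (1), this gives $p(x)\le e\,p(x')$.
- For $s\le1/2$, a Euclidean ball of radius $s$ centred on $\mathcal M$ meets $\mathcal M$ in volume between $cs^d$ and $Cs^d$.

For $s\le1/2$, the Voronoi cells of a maximal $s/2$-separated set therefore partition $\mathcal M$ into cells of diameter at most $s$ and volume at least $cs^d$.

Let $J\le Cv\sigma^{-d}$ be the number of cells when $s=\sigma$, and let $B_x$ be the closed ball of radius $\sigma$ around $x$. Since $B_x$ contains the cell of $x$, every probability measure $\lambda$ on $\mathcal M$ satisfies
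$$\int\lambda(B_x)^{-1}\lambda(dx)\le J. \tag{8}$$

### A.2 POSTERIOR ESTIMATES

The *triple of $\lambda$* is $(\xi,\eta,\xi')$, defined as follows. Draw $\xi\sim\lambda$ and set $\eta=\xi+\sigma Z$, with $Z$ an independent standard Gaussian. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\eta$. Thus $m_\lambda(\eta)=\mathbb E[\xi'\mid\xi,\eta]$. The density of the triple with respect to $\lambda(dx)\,dy\,\lambda(dx')$ is the left side of (9) below.

**Lemma 1.** *Let $x,x'\in\operatorname{supp}\lambda$ and $s=|x-x'|/\sigma$. There is a point $z$ within $\sigma$ of $(x+x')/2$ such that, for all $y$,*
$$\frac{\gamma(y-x)\gamma(y-x')}{q_\lambda(y)}\le\frac{Ce^{-s^2/16}\,\gamma(y-z)}{\sqrt{\lambda(B_x)\lambda(B_{x'})}}. \tag{9}$$
*Consequently,*
$$\mathbb E\,e^{|\xi-m_\lambda(\eta)|^2/(16\sigma^2)}\le\mathbb E\,e^{|\xi-\xi'|^2/(16\sigma^2)}\le CJ. \tag{10}$$

*Proof.* Let $\bar x$ be the mean of $\lambda(\cdot\mid B_x)$. Then $|\bar x-x|\le\sigma$, and Jensen's inequality gives
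$$q_\lambda(y)\ge e^{-1/2}\lambda(B_x)\gamma(y-\bar x).$$
Take the geometric mean of this bound and the corresponding one for $x'$. Put $o=(x+x')/2$, $\bar o=(\bar x+\bar x')/2$ and $z=2o-\bar o$. Completing the square gives
$$\frac{\gamma(y-x)\gamma(y-x')}{\sqrt{\gamma(y-\bar x)\gamma(y-\bar x')}}=\gamma(y-z)\exp\Big(\frac{|o-\bar o|^2}{\sigma^2}-\frac{s^2}4+\frac{|\bar x-\bar x'|^2}{8\sigma^2}\Big).$$
The exponent is at most $1-s^2/4+(s+2)^2/8\le 5/2-s^2/16$. This proves (9).

The first inequality in (10) is Jensen's. The second follows by integrating (9) and using Cauchy–Schwarz and (8). □

Define
$$\beta(x,y)=b(x)-\frac{(I-\Pi_x)(y-x)}{2\sigma^2}.$$

**Lemma 2.** *For the triple of $\mu$, writing $\gamma=\gamma(y-x)$,*
$$\mathcal L_x\gamma=\tfrac12\Delta_y\gamma-\operatorname{div}_y(\beta\gamma),\qquad \mathbb E[\beta(\xi,y)\mid\eta=y]=\tfrac12\nabla\log q_\mu(y). \tag{11}$$
*Put $\Upsilon=|\beta(\xi,\eta)-\beta(\xi',\eta)|+|\xi-\xi'|/\sigma$. Then $\mathbb E\Upsilon^8\le CJ$, and every smooth $g$ on $\mathcal M$ satisfies*
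$$\mathbb E\big[(g(\xi)-g(\xi'))^2\,\Upsilon^2;\ |\xi-\xi'|\le\tfrac12\big]\le C\sigma^2\int|\nabla g|^2d\mu. \tag{12}$$

*Proof.* On ambient functions, $\mathcal L=b\cdot\nabla+\frac12\Pi:\nabla^2$. This gives the first identity. Integration by parts on $\mathcal M$ gives
$$\int b\,\gamma\,d\mu=-\frac1{2\sigma^2}\int\Pi_x(y-x)\,\gamma\,d\mu,$$
which gives the second.

Fix $x,x'$ and write $y=(x+x')/2+\sigma\zeta$. The geometric facts imply
$$|\beta(x,y)-\beta(x',y)|\le C+\frac{s^2}4+\frac{|(\Pi_x-\Pi_{x'})\zeta|}{2\sigma}.$$
Under the Gaussian in (9), $\zeta$ has identity covariance and mean of norm at most one. Also $\|\Pi_x-\Pi_{x'}\|_{\rm HS}\le C\sigma s$. Hence, for $j\le8$, the $j$th moment of $\Upsilon$ under this Gaussian is at most $C(1+s)^{2j}$. Together with (8) and (9), this gives $\mathbb E\Upsilon^8\le CJ$.

For (12), use $\mu(B_x)\ge c\,p(x)\sigma^d$ and write $x'=\exp_xw$, where $|w|=d_{\mathcal M}(x,x')\le1$. The left side is at most
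$$C\sigma^{-d}\int_0^1\!\int_{\mathcal M}\int_{|w|\le1}|w|^2e^{-c|w|^2/\sigma^2}\,(p|\nabla g|^2)(\exp_xtw)\,dw\,dx\,dt .$$
The geodesic flow preserves both $|w|$ and the measure $dw\,dx$. This expression is therefore at most $C\sigma^2\int|\nabla g|^2d\mu$. □

**Lemma 3.** *Let $\lambda=(1-\tau)\lambda_0+\tau\lambda_1$ be a mixture of probability measures on $\mathcal M$, with $\tau\le1/2$. For $R\ge1$, the path laws on $[0,T]$ satisfy*
$$\mathrm{TV}(Y^{\lambda_0},Y^\lambda)^2\le C\,\frac T{\sigma^2}\big(\tau R^2+Je^{-R^2/32}\big).$$

*Proof.* The drifts differ by a bounded function, and $q_{\lambda_0}\le q_\lambda/(1-\tau)$. By Girsanov's theorem, the relative entropy of $Y^{\lambda_0}$ with respect to $Y^\lambda$ is at most
$$2\tau+\frac T{8\sigma^4}\int|m_\lambda-m_{\lambda_0}|^2q_{\lambda_0}.$$
Let $\pi=\tau q_{\lambda_1}/q_\lambda$. Then $m_\lambda-m_{\lambda_0}=\pi(m_{\lambda_1}-m_{\lambda_0})$ and $q_{\lambda_0}\le2(1-\pi)q_\lambda$. In terms of the triple of $\lambda$, the integral is at most
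$$2\int\pi(1-\pi)|m_{\lambda_1}-m_{\lambda_0}|^2q_\lambda\le2\,\mathbb E\big[|\xi-\xi'|^2;\ \xi\text{ was drawn from }\lambda_1\big].$$
Split at $|\xi-\xi'|=R\sigma$. By (10), the last expression is at most $C\sigma^2(\tau R^2+Je^{-R^2/32})$. Pinsker's inequality finishes the proof. □

## B RELAXATION ALONG AN ITINERARY

The values of $(A_1,\dots,A_i)$ with positive probability form the nodes at depth $i$ of a finite tree. The root is the empty history, and we set $t_0=0$.

For a node $\mathfrak a$ at depth $i$ and $t\ge t_i$, let $f_t^{\mathfrak a}$ be the $\mu$-density of
$$\mathbb P\big((A_1,\dots,A_i)=\mathfrak a,\ X_t\in\cdot\,\big).$$
The Markov property and reversibility give $f^{\mathfrak a}_t=P_{t-t_i}f^{\mathfrak a}_{t_i}$. At time $t_{i+1}$, this density is the sum of its children's densities.

A sum $\sum_{\mathfrak a}$ at time $t\in[t_i,t_{i+1})$ runs over the nodes at depth $i$. By stationarity, $\sum_{\mathfrak a}f_t^{\mathfrak a}=1$.

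For bounded $f$, define
$$\mathcal Df(y)=\int f(x)\,\mathcal L_x\gamma(y-x)\,\mu(dx).$$

**Lemma 4.** *Every $(T,n,H)$-itinerary satisfies*
$$\int_0^{t_n}\sum_{\mathfrak a}\int\big|\nabla\sqrt{f_t^{\mathfrak a}}\big|^2d\mu\,dt\le\frac H2, \tag{13}$$
$$\int_0^{t_n}\sum_{\mathfrak a}\|\mathcal Df_t^{\mathfrak a}\|_{L^1(dy)}\,dt\le C(1+H)^2\log(T/\sigma^2). \tag{14}$$

*Proof.* Consider $-\sum_{\mathfrak a}\int f_t^{\mathfrak a}\log f_t^{\mathfrak a}\,d\mu$. It starts at zero and cannot decrease when a density splits. Between splits, its derivative is $2\sum_{\mathfrak a}\int|\nabla\sqrt{f_t^{\mathfrak a}}|^2d\mu$. It never exceeds $H$, because $(f_t^{\mathfrak a}(x))_{\mathfrak a}$ is a probability vector with at most $e^H$ entries. This proves (13).

For (14), first take a single function $0\le f\le1$ with mass $\pi=\int f\,d\mu>0$. At $y=x+\sigma Z$,
$$\frac{\mathcal L_x\gamma}\gamma=\frac{b(x)\cdot Z}\sigma+\frac{|\Pi_xZ|^2-d}{2\sigma^2}. \tag{15}$$
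Hence $\|\mathcal DP_sf\|_{L^1(dy)}\le C\pi/\sigma^2$. By symmetry of $\mathcal L$, the same norm is also at most $\|\mathcal LP_sf\|_{L^1(\mu)}$.

Stein's theorem [21, Chapter III, Section 2] implies that, for $1<k\le2$, a symmetric Markov semigroup extends to analytic contractions of $L^k$ on the sector $|\arg s|<1-1/k$. Cauchy's estimate then gives
$$\|\mathcal LP_s\|_{L^k\to L^k}\le\frac C{(1-1/k)s}.$$
Choose $1-1/k=1/(2+\log(1/\pi))$, so that $\|f\|_k\le e\pi$. Use the first bound for $s\le\sigma^2$ and the second for $s>\sigma^2$. This yields
$$\int_0^T\|\mathcal DP_sf\|_{L^1(dy)}\,ds\le C\pi\big(2+\log(1/\pi)\big)\log(T/\sigma^2). \tag{16}$$

At each node, call one most probable child *heavy* and the others *light*. The tree decomposes into paths of heavy children, each starting at the root or at a light node.

Along such a path, $f_t^{\mathfrak a}$ equals the evolved density of the starting node minus the evolved densities of the light children that have split off. At a fixed time, each light node therefore occurs in at most two of these expressions. The root contributes nothing, since $\mathcal D1=0$.

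Let $\pi_{\mathfrak c}$ be the probability of node $\mathfrak c$. By (16), the left side of (14) is at most
$$C\log(T/\sigma^2)\sum_{\mathfrak c\text{ light}}\pi_{\mathfrak c}\big(2+\log(1/\pi_{\mathfrak c})\big).$$
Put $I=\log(1/\pi_A)$. A light node has at most half the probability of its parent, so the branch of $A$ contains at most $I/\log2$ light nodes. The last sum is thus at most $\mathbb E[I(2+I)]/\log2$. Since $\mathbb P(I>H+s)\le e^{-s}$, this is at most $C(1+H)^2$. □

## C PROOF OF THEOREM 1

We may assume that the bracket in (4) is smaller than a sufficiently small constant. Set
$$R=10\sqrt K,\qquad \varrho=Je^{-R^2/32}.$$
Then $R\sigma$, $R\theta$ and $\varepsilon$ are small. Since $v\ge c$, each of $n$, $J$ and $T/\sigma^2$ is at most $Ce^K$. Hence
$$(n+T/\sigma^2)\varrho\le Ce^{-K}\le C\sigma^2. \tag{17}$$
Throughout, $(\xi,\eta,\xi')$ is the triple of $\mu$, and $q=q_\mu$.

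**Step 1: filling the exceptional set.** Let $Q=\bigcup_jQ_j$. Let $\nu'$ be the normalization of $\nu|_Q+\mu|_{Q^c}$, whose total mass is within $\theta$ of one. Put $q'=q_{\nu'}$ and $a=q'/q$.

If $\xi\in Q_j$, draw $\xi^\circ$ from $\nu(\cdot\mid Q_j)$, independently of $Z$. Otherwise set $\xi^\circ=\xi$. By the matching condition, there is a weight $w=w(\xi)$ with $|w-1|\le3\theta$ such that $\nu'=\mathbb E[w\,\delta_{\xi^\circ}]$. Define
$$\alpha=\frac{\xi^\circ-\xi}\sigma,\qquad W=w\,e^{\alpha\cdot Z-|\alpha|^2/2}.$$
Here $|\alpha|\le\theta$. Under the weight $W$, the pair $(\xi^\circ,\eta)$ has law $\nu'(dx)\gamma(y-x)\,dy$. In particular, $a(\eta)=\mathbb E[W\mid\eta]$.

For real $j$ with $|j|\ge1$, Jensen's inequality gives
$$\mathbb E\,a(\eta)^j\le\mathbb EW^j\le e^{C\theta|j|+\theta^2j^2}. \tag{18}$$
Apply Markov's inequality with $j=\pm R/\theta$. We obtain a set $E\subset\mathbb R^D$ such that
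$$\mathbb P(\eta\in E)\le2e^{-R^2},\qquad |a-1|\le C\theta R\le\tfrac12\ \text{ outside }E. \tag{19}$$
We also have $\|q-q'\|_1\le\mathbb E|W-1|\le C\theta$.

**Step 2: an approximate Fokker–Planck equation.** Put $F_t^{\mathfrak a}(y)=\mathbb E[f_t^{\mathfrak a}(\xi)\mid\eta=y]$. These functions are positive and sum to one. We drop the indices and write $\operatorname{Cov}_y$ for covariance given $\eta=y$.

Between grid times, (11) gives
$$q\,\partial_tF=\mathcal Df=\operatorname{div}\big(\tfrac12q\nabla F-q\operatorname{Cov}_y(f,\beta)\big).$$
Since $\nabla F=\operatorname{Cov}_y(f(\xi),\xi)/\sigma^2$, it follows that
$$q'\partial_tF=\tfrac12\operatorname{div}(q'\nabla F)-\operatorname{div}V+S, \tag{20}$$
where
$$V=q\operatorname{Cov}_y(f,\chi),\qquad \chi(x,y)=\beta(x,y)+\frac{(a(y)-1)x}{2\sigma^2},\qquad S=(a-1)\mathcal Df.$$

We first bound $V$. Write the covariance as
$$\tfrac12\,\mathbb E\big[(f(\xi)-f(\xi'))(\chi(\xi,y)-\chi(\xi',y))\mid\eta=y\big],$$
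and factor $f(\xi)-f(\xi')$ as a difference of squares. Conditional Cauchy–Schwarz gives
$$\int\frac{|V|^2}{Fq'}\le\mathbb E\left[\big(\sqrt{f(\xi)}-\sqrt{f(\xi')}\big)^2\,\Upsilon^2\,\frac{(1+|a(\eta)-1|/\sigma)^2}{a(\eta)}\right].$$
On the event $\{\eta\notin E,\ |\xi-\xi'|\le R\sigma\}$, (12) and (19) bound the contribution by $C(\sigma^2+\theta^2R^2)\int|\nabla\sqrt f|^2d\mu$.

The complementary event has probability at most $CJe^{-R^2/16}$. On it, use
$$\sum_{\mathfrak a}\big(\sqrt{f^{\mathfrak a}(\xi)}-\sqrt{f^{\mathfrak a}(\xi')}\big)^2\le2.$$
Hölder's inequality, Lemma 2 and (18) bound its total contribution by $C\varrho/\sigma^2$. Thus (13) and (17) give
$$\int_0^{t_n}\sum_{\mathfrak a}\int\frac{|V|^2}{Fq'}\,dy\,dt\le C(K\sigma^2+K^2\theta^2). \tag{21}$$

For $S$, use (14) and (19) outside $E$. On $E$, use $\sum_{\mathfrak a}|\mathcal Df^{\mathfrak a}|\le\int|\mathcal L_x\gamma|\,d\mu$. By (15), (18) and Hölder's inequality, this part contributes at most $C\varrho/\sigma^2$ per unit time. Therefore
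$$\int_0^{t_n}\sum_{\mathfrak a}\int|S|\,dy\,dt\le C(K^4\theta+\sigma^2). \tag{22}$$

**Step 3: attaching an itinerary to the learned process.** Run $Y'=Y^{\nu'}$ together with a label, starting at the root. Suppose that at time $t_i$ the label is $\mathfrak a$ and the position is $y$. Move the label to its child $\mathfrak b$ with probability $F_{t_i}^{\mathfrak b}(y)/F_{t_i}^{\mathfrak a}(y)$. Declare *failure* if $m_\mu(y)$ is farther than $R\sigma$ from the $i$th set of $\mathfrak b$. The labels do not affect $Y'$.

Let $G_t^{\mathfrak a}q'$ be the density of $Y'_t$ on the event that the label is $\mathfrak a$ and no failure has occurred. Then $0\le G\le1$. By reversibility, $q'\partial_tG=\frac12\operatorname{div}(q'\nabla G)$ between grid times. Define
$$\Phi(t)=\sum_{\mathfrak a}\int\frac{(F_t^{\mathfrak a}-G_t^{\mathfrak a})_+^2}{F_t^{\mathfrak a}}\,q'\,dy.$$
Initially $F=G=1$, so $\Phi=0$.

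Put $z=G/F$. The partial derivatives of $(F-G)_+^2/F$ in $F$ and $G$ are $(1-z^2)_+$ and $-2(1-z)_+$. Between grid times, (20) and integration by parts give
$$\Phi'=\sum_{\mathfrak a}\left(\int_{z<1}\big(-Fq'|\nabla z|^2-2z\nabla z\cdot V\big)+\int(1-z^2)_+S\right)\le\sum_{\mathfrak a}\int\Big(\frac{|V|^2}{Fq'}+|S|\Big). \tag{23}$$

To justify this computation, note that $f_t$ is smooth and strictly positive inside each time interval. Hence $F_t$ is bounded below and has bounded gradient. Also, $G_t$ is differentiable in $L^2(q')$ and lies in the domain of the generator. Boundary terms at infinity vanish because $q$ and $q'$ have Gaussian tails, $a^{\pm1}$ grows at most exponentially, and $\beta$ grows at most linearly. Finally, the integrand of $\Phi$ is Lipschitz in $(F,G)$, which gives continuity up to the endpoints of each interval.

At a grid time, choosing a child multiplies $F$ and $G$ by the same factor. These factors sum to one, so $\Phi$ is unchanged. Removing the failures increases $\Phi$ by at most their mass under the densities $F^{\mathfrak b}q'$. The density $f_{t_i}^{\mathfrak b}$ vanishes outside the $i$th set of $\mathfrak b$. By (10) and (18), this mass is therefore at most
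$$\mathbb E\big[a(\eta);\ |m_\mu(\eta)-\xi|>R\sigma\big]\le C\varrho.$$
Combining this with (17) and (21)–(23) yields
$$\Phi(t_n)\le C(K\sigma^2+K^4\theta).$$

Let $A'$ be the final label if no failure occurs, and a separate symbol otherwise. Since $\mathbb P(A=\mathfrak a)=\int F_{t_n}^{\mathfrak a}q$, Cauchy–Schwarz gives
$$\mathrm{TV}(A,A')\le\|q-q'\|_1+\sum_{\mathfrak a}\int(F_{t_n}^{\mathfrak a}-G_{t_n}^{\mathfrak a})_+\,q'\le C\theta+\Phi(t_n)^{1/2}. \tag{24}$$
Couple $A$ and $A'$ maximally, and draw $X$ and $Y'$ from their conditional laws. On $\{A=A'\}$, we have $\operatorname{dist}(m_\mu(Y'_{t_i}),A_i)\le R\sigma$ for every $i$.

**Step 4: returning to $\nu$.** Let $\nu_0=\nu(\cdot\mid Q)$. Both $\nu$ and $\nu'$ are mixtures containing $\nu_0$ with weight at least $1-2\varepsilon$. Apply Lemma 3 twice and use (17). We can extend the coupling so that $Y'=Y^{\nu_0}=Y^\nu$ on $[0,T]$, except with probability
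$$C\big(K\varepsilon T/\sigma^2+\sigma^2\big)^{1/2}. \tag{25}$$

It remains to replace $m_\mu$ by $m_\nu$. Draw $x\sim\nu_0$ and set $y=x+\sigma Z$. Since $\nu_0\le2\nu$, (10) gives
$$\mathbb P(|m_\nu(y)-x|>R\sigma)\le C\varrho.$$
Since $\nu_0\le2\nu'$, Step 1 gives
$$\mathbb P(|m_\mu(y)-x|>2R\sigma)\le2\,\mathbb E\big[W;\ |m_\mu(\eta)-\xi|>R\sigma\big]\le C\varrho.$$
Each $Y^{\nu_0}_{t_i}$ has the law of $y$. Hence $|m_\nu-m_\mu|\le3R\sigma$ at all $n$ positions, except with probability $Cn\varrho\le C\sigma^2$.

Outside the three exceptional events, $\operatorname{dist}(\widehat X_{t_i},A_i)\le4R\sigma=40\sigma\sqrt K$ for all $i$. Adding (24), (25) and the last probability gives (4). □

## D PROOFS OF THEOREM 2 AND PROPOSITION 1

**Theorem 2.** We may assume that $\Lambda$ is large. Put $\theta=\Lambda^{-6}$. Partition $\mathcal M$ into cells of diameter at most $\theta\sigma=r\Lambda^{-8}$ and volume at least $c(\theta\sigma)^d$. There are at most $Cvr^{-d}\Lambda^{8d}\le e^{C\Lambda}$ cells.

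Keep the cells with $N\mu(Q)\ge C_1\Lambda^{13}$. For each of them, Chernoff's inequality gives
$$\mathbb P\big(|\mu_N(Q)-\mu(Q)|>\theta\mu(Q)\big)\le2e^{-C_1\Lambda/3}.$$
For large $C_1=C_1(d)$, all kept cells are matched with probability at least $1-1/\Lambda$.

On any other cell, $p\le C\mu(Q)/(\theta\sigma)^d\le\kappa/(Nr^d)$, provided $C_*$ is large enough. The union of these cells thus has $\mu$-mass at most $u_N(\kappa)$. By Markov's inequality, its $\mu_N$-mass is at most $\varepsilon=\Lambda u_N(\kappa)$ with probability at least $1-1/\Lambda$.

Now apply Theorem 1, noting that $K\le C\Lambda$. By (5), the three terms in (4) are at most $C\Lambda^{-3}$, $C\Lambda^{-2}$ and $C\Lambda^{-2}$. The accuracy is at most $Cr\Lambda^{-3/2}$. □

**Proposition 1.** Write $u=u_N(\kappa)$ and $U=\{Nr^dp\le\kappa\}$. We may assume $Nu\ge\kappa$. Then $U$ contains at least $Nu/2$ sample points, except with probability $e^{-\kappa/8}$.

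For $x\in U$, the ball of radius $r/2$ around $x$ has mass at most $C\kappa/N$. For large $C'$, a sample point in $U$ therefore has more than $C'\kappa$ neighbours with conditional probability at most $e^{-\kappa/3}$. By Markov's inequality, there are fewer than $Nu/4$ such points, except with probability $4e^{-\kappa/3}$. Outside these two events, $\widehat u\ge u/4$. □

## E PROOF OF THEOREM 3

Set $k=\lceil\log(1/r)\rceil$. Choose $\ell$ and $\omega$ so that $1/\ell$ is a multiple of $16$ and
$$C_1k^2r\log(T/r)\le\ell\le2C_1k^2r\log(T/r),\qquad \omega=C_2\ell^2\sqrt k/T.$$
We fix $C_1,C_2,T_0$ large and then take $r_0$ small. As $r\to0$, uniformly in the allowed range of $T$, we have $\ell=O(r^{1/2}\log^2(1/r))$ and $\omega\to0$. For small $r_0$, condition (7) gives
$$400N\omega\ell^d\le1. \tag{26}$$

### E.1 THE LANDSCAPES

**Wells and channels** Tile $\mathbb T^d$ by cubes of side $\ell$. A *row* is a choice of cube indices in coordinates $2,\dots,d$, all divisible by four. Each row determines:

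- a *left tooth*, formed by the cubes with these indices and $x_1\in[0,3/8]$;
- a *right tooth*, formed by the cubes with these indices shifted by $2e_2$ and $x_1\in[1/4,5/8]$;
- $1/(16\ell)$ *channels*, which are the cubes with these indices shifted by $e_2$, with $x_1\in[1/4,3/8]$ and even first index.

Each channel shares a face with both teeth of its row. Let $B_0=\{x_1\in[0,1/8]\}$ and $B_1=\{x_1\in[1/2,5/8]\}$. The well $S_0$ is $B_0$ together with all left teeth. The well $S_1$ is $B_1$ together with all right teeth. The wells are at least $\ell$ apart, as are distinct channels.

Fix nonzero smooth functions $f_i:\mathbb T^d\to[0,1]$ supported in $B_i$, and put $\Theta=\mathbb E[f_0(X_0)f_1(X_T)]$.

**Two priors** Cut each channel, perpendicular to $e_2$, into $k^2$ slices of thickness $h=\ell/k^2$. Let $\zeta+k$ be binomial with parameters $2k$ and $1/2$. Under the *even prior*, condition $\zeta$ to be even. Under the *odd prior*, condition it to be odd. Independently in each channel, draw $\zeta$ and remove a uniformly random set of $\zeta^2$ slices.

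Under the odd prior every channel is cut. Under the even prior a channel is intact with probability $2\binom{2k}k4^{-k}\ge k^{-1/2}$.

Nevertheless, any set of fewer than $k$ slices in a channel has the same joint law under both priors. Given $\zeta$, the probability that $s<k$ specified slices are all removed is a polynomial in $\zeta$ of degree $2s<2k$. Every such polynomial $\varphi$ satisfies
$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\varphi(j)=0.$$
So these probabilities agree under the two priors. They determine the joint law by inclusion–exclusion.

**The density** Let $w$ equal $1$ on the wells, $\omega$ on the remaining slices, and $0$ elsewhere. Let $\psi$ be the probability density on $\mathbb T^d$ proportional to
$$\exp\Big(-\sqrt{1+|\iota(x)-\iota(0)|^2/r^2}\Big).$$
Set $p=(\psi*w)/\int w$.

The bounds $|\nabla\psi|\le\psi/r$ and $|\nabla^j\psi|\le C_{d,j}r^{-j}\psi$ pass to convolutions. Hence $p$ satisfies (1) and the stated derivative bounds. Since $1/4\le\int w\le1$, we have $p\le4$ everywhere, $p\ge c$ on the wells, and $p\ge c\omega$ on intact channels.

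### E.2 THE DYNAMICS DIFFER

**Odd prior** In each channel, assign the slices before the first removed one to $S_0$, and the other remaining slices to $S_1$. This splits the support of $w$ into two sets at distance at least $h$.

There is therefore a $3/h$-Lipschitz function $\phi$ equal to $0$ within $h/3$ of the first set and to $1$ within $h/3$ of the second. By the exponential tails of $\psi$, the remaining region has $\mu$-mass at most $Ce^{-ch/r}$. The spectral theorem gives
$$\Theta\le\mathbb E(\phi(X_T)-\phi(X_0))^2\le T\int|\nabla\phi|^2d\mu\le CTr^{-2}(r/T)^{cC_1}.$$
For large $C_1$, this tends to zero with $r$, uniformly in $T$.

**Even prior** By Chernoff's inequality, every row has at least $1/(32\ell\sqrt k)$ intact channels, except with probability at most $r^{-d}e^{-c/(\ell\sqrt k)}=o(1)$. Work on this event.

Put $g=P_Tf_1$. The spectral theorem gives $\int|\nabla g|^2d\mu\le1/T$. Let $a_i$ be the Lebesgue average of $g$ on $B_i$. The Poincaré inequality on $B_i$ gives
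$$\int_{B_i}|g-a_i|^2dx\le C/T. \tag{27}$$

To compare $a_0$ and $a_1$, choose uniformly a row, then an intact channel in it, then a point $x$ in that channel. Join $x-\ell e_2$ to $x+\ell e_2$ by a segment. Extend this path parallel to $e_1$, through the two teeth, to endpoints whose first coordinates are uniform in $[0,1/8]$ and $[1/2,5/8]$.

The coordinates $(x_2,\dots,x_d)$ have density at most $4^{d-1}$. Thus the endpoints have bounded densities, and each outer segment has bounded occupation density inside the wells. By Cauchy–Schwarz, the mean square change of $g$ along each outer segment is at most $C/T$.

The point $x$ has density at most $C\sqrt k$, and $p\ge c\omega$ along the middle segment. Hence
$$\mathbb E|g(x+\ell e_2)-g(x-\ell e_2)|^2\le\frac{C\ell^2\sqrt k}\omega\int|\nabla g|^2d\mu\le\frac C{C_2}.$$
Together with (27), this gives $|a_0-a_1|^2\le C/T+C/C_2$.

By (27), we also have $|\int f_ig\,d\mu-a_i\mu(f_i)|\le CT^{-1/2}$. Moreover, $\mu(f_i)\ge c$, and
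$$\int f_1g\,d\mu=\|P_{T/2}f_1\|_2^2\ge\mu(f_1)^2.$$
Combining these bounds,
$$\Theta=\int f_0g\,d\mu\ge\mu(f_0)\mu(f_1)-C\big(T^{-1/2}+C_2^{-1/2}\big)\ge3c_0$$
for some $c_0=c_0(d)>0$, once $T_0$ and $C_2$ are large.

### E.3 THE SAMPLES ARE INDISTINGUISHABLE

Let $\bar w$ be the function $w$ with no slices removed. Draw a Poisson process of intensity $400N\bar w$, independently of the removals, and delete its points in removed slices. The result has intensity $400Nw$ and expected size at least $100N$. By Chebyshev's inequality, it has fewer than $N$ points with probability at most $0.02$.

Otherwise, choose $N$ of its points in random order and add independent noise of law $\psi$. This produces $N$ independent samples from $p$.

Condition on the original Poisson process. If every channel contains fewer than $k$ points, the deletions have the same law under both priors, by E.1. By (26), the probability that some channel contains at least $k$ points is at most $r^{-d}/k!=o(1)$. The laws of the sample under the two priors are therefore within $0.04+o(1)$ in total variation.

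Under the odd prior, $\Theta\le c_0$. Under the even prior, $\Theta\ge3c_0$ with probability $1-o(1)$. Consider the test $\mathbf 1\{\widehat\Theta\ge2c_0\}$. Its two error probabilities sum to at least $0.96-o(1)$, so
$$\mathbb P_{\rm odd}(|\widehat\Theta-\Theta|\ge c_0)+\mathbb P_{\rm even}(|\widehat\Theta-\Theta|\ge c_0)\ge0.96-o(1).$$
For small $r_0$, one of these probabilities is at least $0.4$. The same bound then holds for at least one landscape in the support of that prior. □
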